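# The Mean-Squared Error of Optimally Tuned Double Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine, up to logarithmic factors, how much Double Q-learning can improve on the asymptotic mean-squared error of Q-learning when the optimal policy is unique. Weng, Gupta, He, Ying and Srikant showed that the two errors are equal if Double Q-learning uses a fair coin, a doubled step size and an averaged output. We construct a tabular problem with horizon $H=1/(1-\gamma)$ and $O(H)$ states on which a biased coin beats optimally tuned Q-learning by a factor $\Omega(\sqrt H/\log H)$. In the linearized setting of their analysis, we also prove a nearly matching lower bound on the error. With $d$ state-action pairs, no choice of the coin, the two step-size constants and the averaging weights gains more than $O(\sqrt H\log^{3/2}(edH))$. The gain is at most an absolute constant under uniform sampling, and it is unbounded with linear function approximation.

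## 1 Introduction

Model-free reinforcement learning estimates optimal action values directly from observed transitions. Q-learning [1] does so with one estimator. Double Q-learning [2] keeps two, tosses a coin to decide which one to update, and evaluates the update target with the other. It was designed to reduce maximization bias. When the optimal policy is unique, this bias does not affect the asymptotic mean-squared error (AMSE), and Weng et al. [3] proved that Double Q-learning with twice the step size and an averaged output has the same AMSE as Q-learning. Their theorem concerns one way of tuning the algorithm. We ask whether another tuning can turn the equality into an improvement, and by how much.

The tools for this question come from stochastic approximation. Devraj and Meyn [4] studied Q-learning by linearization, and Chen et al. [5] characterized the asymptotic covariance of linear recursions with Markovian noise. Following [3], Schmitt-Förster and Sutter [6] obtained the AMSE of Q-learning for another algorithm with several estimators. Finite-time upper bounds for Double Q-learning and a variant appear in [7, 8, 9], but upper bounds alone cannot separate two algorithms. The bias of Q-learning at tied actions is quantified in [10, 11], and it plays no role here. Q-learning can be made asymptotically efficient by matrix gains [4] or by averaging over time [12]. As in [3], we consider last iterates with scalar step sizes. To our knowledge, no earlier result in this setting shows that Double Q-learning can beat optimally tuned Q-learning, or limits how much it can gain.

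Our approach is to expand the solution of the Lyapunov equation as a sum over paths, each of which delays the noise by a random amount. Two estimators that learn at different speeds can spread these delays out, which averages the noise over more samples.

We make two contributions.

**(1) Lower Bounds:** On every tabular problem, the AMSE of Double Q-learning is at least that of optimally tuned Q-learning divided by $O(\sqrt H\log^{3/2}(edH))$. If all state-action pairs are visited equally often, the divisor is an absolute constant.

**(2) Examples:** On a problem with $O(H)$ states, a coin of bias $2/3$ gives an AMSE of $O(H^2\log H)$. Q-learning has error $\Omega(H^{5/2})$ there for every deterministic, vanishing, non-summable step-size sequence. A second example, with two features, shows that the lower bounds do not extend to function approximation.

Thus the largest gain over tabular problems of polynomial size is $H^{1/2+o(1)}$.

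## 2 Q-learning and Double Q-learning

Consider a finite Markov Decision Process (MDP) with state-action space $\mathcal X$, reward function $R$ and discount factor $\gamma\in(0,1)$. Write $d=|\mathcal X|$ and $H=1/(1-\gamma)$. A fixed behavioral policy generates the chain $X_n=(S_n,A_n)$. We assume that it is irreducible and aperiodic on the pairs it visits, with stationary distribution $\mu$.

The Q-function is represented as $\phi(x)^\top\theta$. In the *tabular* case, $\phi(x)$ is the unit vector of $x$ and $\mu(x)>0$ for all $x$. Let $\pi_\theta$ be the greedy policy of $\theta$, and let $\theta^*$ solve the projected Bellman equation, so that $\theta^*=Q^*$ in the tabular case. We assume that $\pi^*=\pi_{\theta^*}$ is unique. Initial estimates are deterministic. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Q-learning

With step sizes $\alpha_n$, the update is

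$$\theta_{n+1}=\theta_n+\alpha_n\phi(X_n)\Big(R(X_n)+\gamma\phi(S_{n+1},\pi_{\theta_n}(S_{n+1}))^\top\theta_n-\phi(X_n)^\top\theta_n\Big).\tag{1}$$

### 2.2 Double Q-learning

At time $n$, an independent coin selects $i\in\{A,B\}$ with probability $p_i>0$. Let $\bar i$ be the other label. Only estimator $i$ changes:

$$\theta^i_{n+1}=\theta^i_n+\frac{g_i}{p_i n}\phi(X_n)\Big(R(X_n)+\gamma\phi(S_{n+1},\pi_{\theta^i_n}(S_{n+1}))^\top\theta^{\bar i}_n-\phi(X_n)^\top\theta^i_n\Big).\tag{2}$$

Thus $g_i/n>0$ is the expected step size of estimator $i$. The output is $\bar\theta_n=w_A\theta^A_n+w_B\theta^B_n$, where $w_i\ge0$ and $w_A+w_B=1$. We call $(p_i,g_i,w_i)_{i\in\{A,B\}}$ a *tuning*. The tuning of [3] is $p_i=w_i=1/2$ and $g_A=g_B=g$.

### 2.3 Linear Stochastic Approximation

Following [3, 4], we compare the linear recursions obtained by replacing the greedy policies in (1) and (2) with $\pi^*$. **All errors below refer to these recursions.** Passing to the nonlinear algorithms requires convergence and uniform integrability assumptions, as in [3, Appendix A], and we do not study those assumptions. Our main example has one action per state, so no linearization is involved there.

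Put $X'_n=(S_{n+1},\pi^*(S_{n+1}))$. Define the stationary means $\bar A_1=\mathbb E[\phi(X_n)\phi(X_n)^\top]$ and $\bar A_2=\gamma\mathbb E[\phi(X_n)\phi(X_n')^\top]$, and let

$$\bar A=\bar A_2-\bar A_1,\qquad \bar A_D=\begin{pmatrix}-g_A\bar A_1&g_A\bar A_2\\ g_B\bar A_2&-g_B\bar A_1\end{pmatrix}.$$

We call $g$ *stable* if $\frac12I+g\bar A$ is Hurwitz, and we call a tuning *stable* if $\frac12I+\bar A_D$ is Hurwitz. In these cases, with $\alpha_n=g/n$, define

$$\mathrm{AMSE}_Q(g)=\lim_{n\to\infty} n\,\mathbb E\|\theta_n-\theta^*\|^2,\qquad \mathrm{AMSE}_D=\lim_{n\to\infty} n\,\mathbb E\|\bar\theta_n-\theta^*\|^2.$$

## 3 Main Results

We first express both errors in terms of paths, and then state and prove the comparison.

### 3.1 Preliminaries

The starting point is [5, Theorems 2.4 and 2.6].

**Theorem 1.** *Let $\{Y_n\}$ be a finite, irreducible and aperiodic Markov chain, and let $z_{n+1}=z_n+\frac1n(M(Y_n)z_n+b(Y_n))$. Suppose that, in steady state, $b(Y_n)$ has mean zero and $M(Y_n)$ has mean $\bar M$, with $\frac12I+\bar M$ Hurwitz. Let $\Sigma_b=\sum_{n\in\mathbb Z}\mathbb E[b(Y_n)b(Y_0)^\top]$, also in steady state. Then $n\,\mathbb E[z_nz_n^\top]$ converges to the solution of $(\frac12I+\bar M)\Sigma+\Sigma(\frac12I+\bar M)^\top+\Sigma_b=0$, namely*

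$$\Sigma=\int_0^\infty e^{t}e^{\bar Mt}\Sigma_be^{\bar M^\top t}\,dt.$$

Now consider the tabular case. Let $P$ be the transition matrix on $\mathcal X$ under $\pi^*$, and put

$$\xi_n=R(X_n)+\gamma Q^*(X'_n)-Q^*(X_n),\qquad v(y)=\frac{\mathbb E[\xi_n^2\mid X_n=y]}{\mu(y)}.$$

A *path* $\omega:x\to y$ is a sequence $(x_1,\dots,x_k)$ with $x_1=x$, $x_k=y$ and $k=|\omega|\ge1$. Its weight is $\nu(\omega)=\gamma^{k-1}\prod_{l<k}P(x_l,x_{l+1})$. The paths with $k$ vertices that start at $x$ have total weight $\gamma^{k-1}$.

Given a starting label $i$, label the vertices alternately $i_1=i$, $i_2=\bar i$, and so on. With independent mean-one exponential variables $E_l$, define the *delays*

$$T^i_\omega=\sum_{l=1}^k\frac{E_l}{g_{i_l}\mu(x_l)},\qquad T^g_\omega=\sum_{l=1}^k\frac{E_l}{g\,\mu(x_l)}.$$

Let $f^i_\omega$ and $f^g_\omega$ be their densities. Set

$$h^i_{xy}=\sum_{\omega:x\to y}\nu(\omega)f^i_\omega,\qquad h_{xy}=w_Ah^A_{xy}+w_Bh^B_{xy},\qquad h^g_{xy}=\sum_{\omega:x\to y}\nu(\omega)f^g_\omega.$$

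Finally, write $\|f\|_*^2=\int_0^\infty e^tf(t)^2dt$, and define

$$V_D=\sum_{x,y}v(y)\|h_{xy}\|_*^2,\qquad V(g)=\sum_{x,y}v(y)\|h^g_{xy}\|_*^2 .$$

The quantity $V(g)\in[0,\infty]$ is defined for every $g>0$, with terms having $v(y)=0$ omitted. The next two lemmas are proved in Appendix A.

**Lemma 1.** *In the tabular case:*

1. *For a stable tuning, $V_D\le\mathrm{AMSE}_D\le V_D/\min(p_A,p_B)$. For stable $g$, $\mathrm{AMSE}_Q(g)=V(g)$.*
2. *A tuning is stable if and only if $\int e^{t/2}h^i_{xy}(t)dt<\infty$ for all $x,y,i$. The same criterion applies to $g$ and $h^g_{xy}$.*

Replacing $\|h^g_{xy}\|_*$ by $\int h^g_{xy}=(I-\gamma P)^{-1}(x,y)$ gives the familiar occupation-measure formula for the efficient variance; see [12, 13]. Lemma 1 is its counterpart for last iterates.

**Lemma 2.** *Let $T=\sum_l\tau_lE_l$, with $\tau_l>0$, have density $f$, mean $m$ and standard deviation $s$.*

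1. *If $0\le\lambda\tau_l\le1/2$ for all $l$, then $\mathbb Ee^{\lambda T}\le e^{2\lambda m}$, and $e^{\lambda t}f(t)/\mathbb Ee^{\lambda T}$ is the density of $\sum_l\frac{\tau_l}{1-\lambda\tau_l}E_l$.*
2. *For all $t$, we have $f(t)\le 1/s$ and $f(t)\le\frac2s e^{-|t-m|/(2s)}$.*

### 3.2 Comparison of Q-learning and Double Q-learning

Our first result limits the benefit of tuning, and the second shows that the limit is nearly attained.

**Theorem 2.** *For every tabular MDP and every stable tuning of Double Q-learning, the following hold.*

1. *There is a stable $g$ such that*
$$\mathrm{AMSE}_D\ \ge\ \frac{c}{\sqrt H\,\log^{3/2}(edH)}\,\mathrm{AMSE}_Q(g).$$
2. *If $\mu$ is uniform, then the harmonic mean $g$ of $g_A$ and $g_B$ is stable, and $\mathrm{AMSE}_D\ge c\,\mathrm{AMSE}_Q(g)$.*

**Theorem 3.** *For every $\gamma$ with $H\ge64$, there is a tabular MDP with at most $7H$ states, one action per state and rewards in $\{-1,0,1\}$ for which the following hold.*

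1. *There is a stable tuning with $p_A=2/3$, the same step size for both estimators and $w_A=w_B=1/2$, such that $\mathrm{AMSE}_D\le CH^2\log H$. The same bound is attained with a fair coin and step sizes in the ratio $2:1$.*
2. *For every deterministic sequence $\alpha_n>0$ with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, Q-learning satisfies*
$$\limsup_{n\to\infty} n\,\mathbb E\|\theta_n-\theta^*\|^2\ge cH^{5/2}.$$

Two remarks precede the proof of Theorem 2. Theorem 3 is proved in Section 4.1.

**Remark 1.** A gain requires $g_A\ne g_B$. Suppose that $g_A=g_B=g$ and that all estimators start at the same point. By linearity and induction, the conditional expectation of each $\theta^i_n$ given the trajectory is the Q-learning iterate with step size $g/n$. Jensen's inequality then gives $\mathrm{AMSE}_D\ge\mathrm{AMSE}_Q(g)$. So the tuning of [3] is optimal among those with equal expected step sizes.

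**Remark 2.** In the example, the efficient error $\sum_{x,y}v(y)(I-\gamma P)^{-1}(x,y)^2$ has order $H^2$. The biased coin comes within a factor $O(\log H)$ of it without a matrix gain or averaging over time. Since there is only one action, the improvement is unrelated to maximization bias.

**Proof of Theorem 2:** By symmetry, assume $w_A\ge1/2$.

*Part 1.* Let $g_-=\min(g_A,g_B)$ and $\tau(x)=1/(g_-\mu(x))$. Lemma 1(2), applied to one-vertex paths, gives $\tau(x)<2$. For a path $\omega$, put $m_\omega=\sum_l\tau(x_l)$. Then

$$\mathbb ET^i_\omega\le m_\omega\le\mathbb ET^A_\omega+\mathbb ET^B_\omega.\tag{3}$$

Choose

$$L=32\log(edH),\qquad K=\lceil HL\rceil,\qquad g=Lg_-.$$

Fix $y$ and let $W=\sum_x\|h_{xy}\|_*^2$. Stability makes $W$ finite, and Cauchy–Schwarz gives $W\ge(\int h_{yy})^2\ge1$. By Lemma 1, it suffices to show that $g$ is stable and that

$$\sum_x\|h^g_{xy}\|_*^2\le CL\sqrt K\,W.\tag{4}$$

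In the rest of Part 1, sums over $\omega$ and $\omega'$ range over paths $x\to y$.

*Step 1: two lower bounds for Double Q-learning.* Hilbert's inequality [14, Theorem 316] states that $\iint\frac{h(s)h(t)}{s+t}\,ds\,dt\le\pi\int h^2$ for $h\ge0$ on $(0,\infty)$. Apply it to $h_{xy}$ and expand the left side over pairs of paths. Jensen's inequality and (3) give

$$\sum_{\omega,\omega'}\frac{\nu(\omega)\nu(\omega')}{m_\omega+m_{\omega'}}\le\pi\|h_{xy}\|_*^2.\tag{5}$$

Taking $x=y$ and keeping only the one-vertex path yields $1/\tau(y)\le2\pi W$.

Next, let $Z^i_x=\int e^{t/4}h^i_{xy}(t)dt$. Since $h^A_{xy}\le2h_{xy}$, Cauchy–Schwarz gives $Z^A_x\le2\sqrt{2W}$. Removing the first vertex of a path gives

$$Z^B_x=\Big(1-\frac1{4g_B\mu(x)}\Big)^{-1}\Big(\mathbf 1\{x=y\}+\gamma\sum_{x'}P(x,x')Z^A_{x'}\Big)\le2\big(1+2\sqrt{2W}\big).$$

By Jensen's inequality, (3) and $W\ge1$,

$$\sum_\omega\nu(\omega)e^{m_\omega/8}\le\tfrac12(Z^A_x+Z^B_x)\le6\sqrt W.\tag{6}$$

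*Step 2: a single path under Q-learning.* The summands of $T^g_\omega$ have means $\tau(x_l)/L$. By Lemma 2(1), we can write $e^{t/2}f^g_\omega(t)=\rho_\omega\tilde f_\omega(t)$, where $\rho_\omega\le e^{m_\omega/L}$ and $\tilde f_\omega$ is the density of a sum of exponentials with larger means. Its standard deviation is at least $L^{-1}(\sum_l\tau(x_l)^2)^{1/2}$. Lemma 2(2) therefore gives

$$\|\tilde f_\omega\|_\infty\le L\min\Big(\frac{\sqrt{|\omega|}}{m_\omega},\frac1{\tau(y)}\Big),\qquad\|f^g_\omega\|_*\le e^{m_\omega/L}\|\tilde f_\omega\|_\infty^{1/2}.\tag{7}$$

By (6), $\sum_\omega\nu(\omega)\rho_\omega<\infty$ for all $x,y$. Hence $g$ is stable.

*Step 3: summing over paths.* Split $h^g_{xy}=h^{(1)}+h^{(2)}+h^{(3)}$ according to three classes of paths.

The first class has $m_\omega\le L$ and $|\omega|\le K$. For two such paths, (7) gives

$$\int\tilde f_\omega\tilde f_{\omega'}\le\frac{L\sqrt K}{\max(m_\omega,m_{\omega'})}\le\frac{2L\sqrt K}{m_\omega+m_{\omega'}}.$$

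Since $\rho_\omega\le e$, inequality (5) yields $\|h^{(1)}\|_*^2\le2\pi e^2L\sqrt K\,\|h_{xy}\|_*^2$.

The second class has $m_\omega\le L$ and $|\omega|>K$. Its total weight is at most $H\gamma^K\le He^{-L}$. The triangle inequality and (7) give

$$\|h^{(2)}\|_*\le He^{-L}\cdot e\sqrt{L/\tau(y)}\le\sqrt{2\pi LW}/d.$$

The third class has $m_\omega>L$. Here (7) and $L\ge32$ give $\|f^g_\omega\|_*\le e^{-L/32}e^{m_\omega/16}|\omega|^{1/4}$. By Cauchy–Schwarz, (6) and $\sum_kk\gamma^{k-1}=H^2$,

$$\|h^{(3)}\|_*\le\frac1{edH}\big(6\sqrt W\big)^{1/2}\Big(\sum_{k\ge1}\gamma^{k-1}\sqrt k\Big)^{1/2}\le\sqrt W/d.$$

Summing over $x$ bounds the left side of (4) by $3(2\pi e^2L\sqrt K+2\pi L+1)W$. This proves Part 1.

*Part 2.* Write $1/g_A=(1+\eta)/g$ and $1/g_B=(1-\eta)/g$, where $|\eta|<1$, and let $\tau=d/g$. Consider a path with $k\ge2$ vertices. The variables $G=\sum_lE_l$ and $U=\sum_l(-1)^{l-1}E_l/G$ are independent. We have $T^g_\omega=\tau G$ and $T^i_\omega=\tau GY$, with $Y=1\pm\eta U$. The formula for the gamma density gives

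$$\frac{f^i_\omega(t)}{f^g_\omega(t)}=\mathbb E\Big[Y^{-k}e^{(t/\tau)(1-1/Y)}\Big].$$

Consider the event that $|U|\le1/(2\sqrt k)$ and $(Y-1)(t/\tau-k)\ge0$. On this event, $z=1/Y$ satisfies $z\ge2/3$ and $|z-1|\le k^{-1/2}$. The integrand is then at least

$$(ze^{1-z})^k\ge e^{-k(z-1)^2}\ge e^{-1}.$$

The event contains either $\{0\le\sqrt kU\le\frac12\}$ or $\{-\frac12\le\sqrt kU\le0\}$. Both have positive probability for each $k\ge2$, and their probabilities have positive limits because $\sqrt kU\Rightarrow\mathcal N(0,1)$. Thus $f^g_\omega\le Cf^i_\omega$ pointwise, with $C$ independent of $k$, $\eta$ and $i$.

It remains to treat the one-vertex path. An exponential density of mean $a<2$ has $\|\cdot\|_*^2=1/(a(2-a))$. The number $\tau$ is the average of $d/g_A$ and $d/g_B$, both of which are less than $2$. Concavity of $a(2-a)$ gives

$$\|f^g_{(y)}\|_*^2\le2\|f^A_{(y)}\|_*^2\le8\|h_{yy}\|_*^2.$$

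Hence $\|h^g_{xy}\|_*\le C\|h_{xy}\|_*$ for all $x,y$. The pointwise bound and $\tau<2$ also show that $g$ is stable. Lemma 1 completes the proof. ∎

## 4 Examples

### 4.1 A Ring of Diamonds

In this example, noise travels along paths of length about $N$. Under Q-learning, the delay concentrates in a window of relative width $N^{-1/2}$. Under Double Q-learning, the delay in each block depends on which estimator enters the block. The blocks have dyadic lengths and independent entering labels, so the total delay is spread over a window of constant relative width.

**Proof of Theorem 3:** Choose $N=2^r$ with $N\le H<2N$.

*The MDP.* A *diamond* consists of an entry state and two side states. The entry moves to each side state with probability $1/2$, and both side states move to whatever follows the diamond. For $0\le j\le r$, *block $j$* is a row of $2^j$ diamonds. Arrange these blocks and one final diamond in a ring:

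$$\text{block }r\to\text{block }r-1\to\cdots\to\text{block }0\to\text{final diamond}\to\text{block }r.$$

For $0\le j<r$, insert a *detour* state before block $j$. On leaving block $j+1$, the chain passes through this state with probability $1/2$, and otherwise enters block $j$ directly. The two side states of the final diamond have rewards $+1$ and $-1$. All other rewards are zero. Let $y$ be the entry of the final diamond.

There are $6N+r\le7H$ states. The return time to $y$ takes every value from $4N$ to $4N+r$, so the chain is irreducible and aperiodic. The mean return time is $\ell=4N+r/2$. Hence $\mu=1/\ell$ at entries, and $\mu=1/(2\ell)$ at side and detour states.

The Bellman equation is solved by $Q^*=R$. Therefore $v(y)=\gamma^2\ell$, which has order $H$, and $v$ vanishes elsewhere.

Every path $x\to y$ splits uniquely into a *first segment*, ending at the first visit to $y$, and a number of *laps*. Each lap runs from a successor of $y$ to the next visit to $y$. Each piece has at most $5N$ vertices, and each lap has at least $4N$.

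*Part 1.* Let $u=1/(20N)$, $g_A=\ell/u$ and $g_B=\ell/(2u)$. With $p_A=2/3$, both estimators have step size $30N\ell/n$. With $p_A=1/2$, the step sizes have ratio $2:1$. The mean delay at a vertex is as follows.

| Vertex | Label $A$ | Label $B$ |
|---|---|---|
| Entry | $u$ | $2u$ |
| Side or detour | $2u$ | $4u$ |

Labels alternate, so a diamond has mean delay $5u$ if entered with label $A$ and $4u$ if entered with label $B$. All diamonds of a block are entered with the same label. Taking a detour flips the entering label of the next block.

The delay $T$ of any first segment or lap has mean at most $5N\cdot4u=1$. By Lemma 2(1), $\mathbb Ee^{T/2}\le e$ and $\mathbb Ee^T\le e^2$. Each lap carries a discount of at most $\gamma^{4N}\le e^{-2}$. Thus, for either label at $y$, the weighted delay measure of all subsequent laps has $e^{t/2}$-moment at most $\sum_{n\ge0}e^{-n}<2$.

This verifies the criterion of Lemma 1(2) for paths ending at $y$. Paths ending at any other state can be extended to $y$ by a fixed path of positive weight, which only increases their delay. So the tuning is stable.

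Let $\varphi$ be the density of the delay of the random first segment from $x$, with starting label $i$. Split according to the two possible labels at $y$ and apply Minkowski's inequality to the convolution with the laps. This gives

$$\|h^i_{xy}\|_*^2\le16\|\varphi\|_*^2\le16e^2\|\varphi\|_\infty.\tag{8}$$

Assign block $j$ and the detour before it to *level $j$*, and assign the final diamond to level $0$. We claim that

$$\|\varphi\|_\infty\le\frac{C}{2^ju}\qquad\text{for $x$ at level $j$.}\tag{9}$$

For $j=0$, this holds because every delay includes an exponential of mean at least $u$.

Let $j\ge1$. The $j$ remaining detour decisions are independent and fair, and they are in bijection with the entering labels of blocks $j-1,\dots,0$. Let $J$ count the diamonds in these blocks that are entered with label $A$. The binary digits of $J$ record the labels. Hence $J$ is uniform on $\{0,\dots,2^j-1\}$ and determines the detour decisions.

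Given $J$, the delay is a sum of between $2^j$ and $5\cdot2^j$ independent exponentials with means in $[u,4u]$. Its standard deviation lies in $[s,9s]$, where $s=2^{j/2}u$. Its mean is $m_0+uJ+\varepsilon_J$, where $m_0$ does not depend on $J$. The term $\varepsilon_J$ accounts for the detours and the label at $y$, and satisfies $0\le\varepsilon_J\le(4j+1)u\le5s$. Lemma 2(2) gives

$$\varphi(t)\le2^{-j}\sum_{J\in\mathbb Z}\frac3s\exp\Big(-\frac{|t-m_0-uJ|}{18s}\Big)\le2^{-j}\,\frac3s\Big(2+\frac{36s}{u}\Big).$$

Since $s\ge u$, this proves (9).

Level $j$ has at most $7\cdot2^j$ states. By (8) and (9), $\sum_x\|h_{xy}\|_*^2\le CN(r+1)$. Lemma 1 now yields $\mathrm{AMSE}_D\le3V_D\le CH^2\log H$.

*Part 2.* Fix any $g>0$, and now put $u=\ell/g$. Let $x$ be one of the $N$ entries of block $r$. Let $T$ be the Q-learning delay of the random first segment from $x$, and let $\varphi$ be its density.

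The segment contains at least $N$ diamonds, so $\mathbb ET\ge3uN$. Conditioning on the detour decisions gives

$$\operatorname{Var}T\le5N(2u)^2+ru^2\le21Nu^2.$$

By Chebyshev's inequality, the interval $\mathcal I=\{t:|t-\mathbb ET|\le7u\sqrt N\}$ has probability at least $1/2$. It lies in $[2uN,\infty)$ because $N\ge64$. By Cauchy–Schwarz,

$$\|\varphi\|_*^2\ge e^{2uN}\frac{(\int_{\mathcal I}\varphi)^2}{|\mathcal I|}\ge\frac{e^{2uN}}{56u\sqrt N}\ge\frac{\sqrt N}{28}.$$

Moreover, $h^g_{xy}\ge\gamma^{5N}\varphi\ge4^{-5}\varphi$. Summing over the $N$ entries shows that $V(g)\ge cH^{5/2}$ for every $g>0$. Theorem 5 in Appendix B extends this bound to all the step-size sequences in the statement. ∎

### 4.2 Linear Function Approximation

Theorem 2 has no counterpart for general features. The next example exploits the stabilizing effect of a second estimator, an effect known for target networks [15].

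**Proposition 4.** *For all small $\epsilon>0$, there is an MDP with two states, two actions, two features, $\gamma=1/2$ and a unique optimal policy, whose linearized recursions satisfy the following. Every stable $g$ has $\mathrm{AMSE}_Q(g)\ge c/\epsilon^2$, while one fixed tuning has $\mathrm{AMSE}_D\le C$.*

**Proof:** Let

$$P_0=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad M=\begin{pmatrix}1-\epsilon&-1\\1&1-\epsilon\end{pmatrix},\qquad\Psi=(\gamma P_0)^{-1}M.$$

Both actions have transition matrix $P_0$, and the behavioral policy always takes action 1. Let $\phi(s,1)$ be the $s$th unit vector, and let $\phi(s,2)^\top$ be row $s$ of $\Psi$. Put $\theta^*=(5,1)^\top$, and define the rewards through the Bellman equation so that $Q^*=\phi^\top\theta^*$.

At $\epsilon=0$ we have $\Psi\theta^*=(6,14)^\top$. So for small $\epsilon$, action 2 is uniquely optimal in both states, and the noise is a martingale difference sequence with $c\le\operatorname{Tr}\Sigma_b\le C$.

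Here $\bar A_1=I/2$ and $\bar A_2=M/2$, so $e^{\bar At}$ is $e^{-\epsilon t/2}$ times a rotation. Stability of $g$ means $\epsilon g>1$, and Theorem 1 gives

$$\mathrm{AMSE}_Q(g)=\frac{g^2\operatorname{Tr}\Sigma_b}{\epsilon g-1}\ge\frac{4\operatorname{Tr}\Sigma_b}{\epsilon^2}.$$

Now take $p_A=2/3$, $w_A=1/2$ and $g_A=2g_B$. At $\epsilon=0$, the matrix $M^2$ has eigenvalues $\pm2\mathrm i$. The eigenvalues of $\bar A_D$ are therefore $g_Bz$, where $(1+z)(1+2z)=\pm2\mathrm i$. The roots are $z=(-3\pm\sqrt{1\pm16\mathrm i})/4$. They have negative real parts, since

$$\big(\operatorname{Re}\sqrt{1\pm16\mathrm i}\big)^2=\frac{1+\sqrt{257}}2<9.$$

A large fixed $g_B$ thus makes $\frac12I+\bar A_D$ Hurwitz at $\epsilon=0$. By continuity, it remains Hurwitz for small $\epsilon$, and the solution of its Lyapunov equation remains bounded. ∎

## 5 Conclusion

The equality of Weng et al. is the best possible outcome when the two estimators have the same expected step size, and it is within a constant of the best under uniform tabular sampling. On general tabular problems of polynomial size, it can be improved by a factor $H^{1/2+o(1)}$ and no more. A polylogarithmic gap remains between Theorems 2 and 3, and we have not determined the best constant for uniform sampling.

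## Broader Impact

This work is theoretical. The examples are designed to be extreme and their constants are not optimized, so they do not imply that a biased coin helps on typical problems.

## References

[1] C. Watkins and P. Dayan. Q-learning. *Machine Learning*, 1992.

[2] H. van Hasselt. Double Q-learning. *NeurIPS*, 2010.

[3] W. Weng, H. Gupta, N. He, L. Ying and R. Srikant. The mean-squared error of Double Q-learning. *NeurIPS*, 2020. arXiv:2007.05034.

[4] A. Devraj and S. Meyn. Zap Q-learning. *NeurIPS*, 2017.

[5] S. Chen, A. Devraj, A. Bušić and S. Meyn. Explicit mean-square error bounds for Monte-Carlo and linear stochastic approximation. *AISTATS*, 2020. arXiv:2002.02584.

[6] P. Schmitt-Förster and T. Sutter. Regularized Q-learning through robust averaging. arXiv:2405.02201, 2024.

[7] H. Xiong, L. Zhao, Y. Liang and W. Zhang. Finite-time analysis for Double Q-learning. *NeurIPS*, 2020.

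[8] L. Zhao, H. Xiong and Y. Liang. Faster non-asymptotic convergence for Double Q-learning. *NeurIPS*, 2021.

[9] H. Na and D. Lee. Finite-time analysis of simultaneous Double Q-learning. arXiv:2406.09946, 2024.

[10] G. Li, C. Cai, Y. Chen, Y. Wei and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. arXiv:2102.06548, 2021.

[11] Y. Zhang and Q. Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922, 2026.

[12] X. Li, W. Yang, J. Liang, Z. Zhang and M. I. Jordan. A statistical analysis of Polyak–Ruppert averaged Q-learning. *AISTATS*, 2023.

[13] D. Cheikhi and D. Russo. On the statistical benefits of temporal difference learning. *ICML*, 2023.

[14] G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

[15] M. Fellows, M. Smith and S. Whiteson. Why target networks stabilise temporal difference methods. *ICML*, 2023.

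[16] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[17] R. Ge, S. Kakade, R. Kidambi and P. Netrapalli. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. *NeurIPS*, 2019.

## Appendix A: Proof of Lemmas

**Proof of Lemma 1:** Index the two estimators by $\mathcal X\times\{A,B\}$. Let $\Lambda$ be diagonal with entries $g_i\mu(x)$, and let $\tilde P((x,i),(x',j))=P(x,x')\mathbf 1\{j\ne i\}$. Then $\bar A_D=\Lambda(\gamma\tilde P-I)$.

Apply Theorem 1 to the chain consisting of $X_n$, $S_{n+1}$ and the coin. The $\xi_n$ are martingale differences, and only one coordinate is updated at each step. Hence

$$\Sigma_b=\Lambda\,\mathrm{diag}\big(v(y)/p_j\big)\,\Lambda.$$

By variation of constants, $G(t)=e^{\bar A_Dt}\Lambda$ satisfies

$$G(t)=\Lambda e^{-\Lambda t}+\int_0^t\Lambda e^{-\Lambda s}\,\gamma\tilde P\,G(t-s)\,ds.$$

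Iterating shows that the $((x,i),(y,j))$ entry of $G$ is the sum of $\nu(\omega)f^i_\omega$ over the paths $x\to y$ whose last label is $j$. Put $h_{xy,j}=\sum_iw_iG((x,i),(y,j))\ge0$. Then $h_{xy}=h_{xy,A}+h_{xy,B}$, and Theorem 1 gives

$$\mathrm{AMSE}_D=\sum_{x,y,j}\frac{v(y)}{p_j}\|h_{xy,j}\|_*^2.$$

Part 1 follows from the pointwise inequalities $h_{xy}^2\le\sum_jh_{xy,j}^2/p_j\le h_{xy}^2/\min_jp_j$. Part 2 holds because a matrix $M$ is Hurwitz exactly when every entry of $e^{Mt}$ is absolutely integrable on $[0,\infty)$. For Q-learning, repeat the calculation with a single label. ∎

**Proof of Lemma 2:** Whenever $\lambda\tau_l<1$ for all $l$, we have $\mathbb Ee^{\lambda T}=\prod_l(1-\lambda\tau_l)^{-1}$, and tilting by $e^{\lambda t}$ changes the means to $\tau_l/(1-\lambda\tau_l)$. Part 1 follows from $(1-a)^{-1}\le e^{2a}$ on $[0,1/2]$.

Convolutions of exponential densities are log-concave, and a log-concave density with unit variance is at most $1$ [16, Lemma 5.5]. This gives $f\le1/s$.

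Now take $\lambda=\pm1/(2s)$, so that $|\lambda\tau_l|\le1/2$. The tilted density has standard deviation at least $2s/3$. Also, $\mathbb Ee^{\lambda T}\le e^{\lambda m+1/4}$, because $-\log(1-a)\le a+a^2$ for $|a|\le1/2$. Therefore $f(t)\le\frac3{2s}e^{1/4}e^{-\lambda(t-m)}$. Choosing $\lambda$ with the sign of $t-m$ finishes the proof. ∎

## Appendix B: A Stronger Result for General Step Sizes

Ge et al. [17] exhibited a least-squares problem on which every step-size schedule has a large last-iterate error infinitely often. The next result is in the same spirit, but holds for every tabular instance with no loss in the constant.

**Theorem 5.** *Consider tabular Q-learning with deterministic step sizes $\alpha_n>0$ such that $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Then*

$$\limsup_{n\to\infty} n\,\mathbb E\|\theta_n-\theta^*\|^2\ \ge\ \inf_{g>0}V(g).$$

**Proof:** The error $\Delta_n=\theta_n-\theta^*$ satisfies

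$$\Delta_{n+1}=(I+\alpha_nM_n)\Delta_n+\alpha_nb_n,$$

where $M_n=\phi(X_n)(\gamma\phi(X_n')-\phi(X_n))^\top$ and $b_n=\xi_n\phi(X_n)$. Both are bounded functions of $(X_n,X_{n+1})$, and $\mathbb E[b_n\mid X_1,\dots,X_n]=0$.

Let $\Sigma_b$ be the stationary covariance of $b_n$, and put $\kappa(u)=\operatorname{Tr}(e^{\bar Au}\Sigma_be^{\bar A^\top u})$. The expansion in Lemma 1 shows that, for every $g>0$,

$$V(g)=g\int_0^\infty e^{u/g}\kappa(u)\,du.\tag{10}$$

We may assume $\Sigma_b\ne0$, so that $\kappa$ is positive and continuous. We may also assume that the limsup is finite. Let $K$ be any larger number.

*Step 1: the contribution of recent noise.* Put $t_n=\sum_{j<n}\alpha_j$. Fix $U>0$ and let $\mathcal W_n=\{j<n:t_n-t_j\le U\}$. We show that

$$\mathbb E\|\Delta_n\|^2\ge(1-o(1))D_n,\qquad D_n=\sum_{j\in\mathcal W_n}\alpha_j^2\kappa(t_n-t_j).\tag{11}$$

The estimates in this step are uniform over $j\in\mathcal W_n$ as $n\to\infty$, with constants depending on $U$ and the MDP. Define

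$$\Psi_j(x)=\mathbb E\big[(I+\alpha_{n-1}M_{n-1})\cdots(I+\alpha_jM_j)\mid X_j=x\big],\qquad\Psi_n=I.$$

These matrices are uniformly bounded. The Markov property gives

$$\mathbb E[\Delta_n\mid X_1,\dots,X_j]=\Psi_j(X_j)\Delta_j+\psi_j(X_j),$$

where

$$\psi_j(x)=\sum_{i=j}^{n-1}\alpha_i\mathbb E[\Psi_{i+1}(X_{i+1})b_i\mid X_j=x].$$

Telescoping the matrix product gives

$$\Psi_j(x)=I+\sum_{i=j}^{n-1}\alpha_i\mathbb E[\Psi_{i+1}(X_{i+1})M_i\mid X_j=x].\tag{12}$$

Let $\bar\Psi_j$ and $\bar\psi_j$ be the averages over $x\sim\mu$. Let $\lambda\in(0,1)$ be a geometric mixing rate of the chain, and put $\tilde\alpha_j=\sum_{i=j}^{n-1}\lambda^{i-j}\alpha_i=o(1)$. Applying mixing to each term of (12) gives $\Psi_j(x)-\bar\Psi_j=O(\tilde\alpha_j)$.

Since $\mathbb E[b_i\mid X_i]=0$, it follows that $\mathbb E[\Psi_{i+1}(X_{i+1})b_i\mid X_i]=o(1)$. Mixing then gives $\psi_j(x)-\bar\psi_j=o(\tilde\alpha_j)$.

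Averaging (12) yields $\bar\Psi_j=I+\sum_{i=j}^{n-1}\alpha_i\bar\Psi_{i+1}\bar A+o(1)$. The matrices $B_j=e^{\bar A(t_n-t_j)}$ satisfy the same relation, so Gronwall's inequality gives $\bar\Psi_j=B_j+o(1)$.

Now condition on $X_1,\dots,X_{j+1}$. Using $\mathbb E\|\Delta_j\|\to0$, $\mathbb Eb_j=0$ and $\mathbb E[\Delta_jb_j^\top]=0$, we obtain

$$\mathbb E[\Delta_nb_j^\top]=\bar\Psi_{j+1}\mathbb E[\Delta_{j+1}b_j^\top]+o(\tilde\alpha_j)=\alpha_jB_j\Sigma_b+o(\tilde\alpha_j).$$

Let $\zeta=\sum_{j\in\mathcal W_n}\alpha_jB_jb_j$. We have

$$\sum_{j\in\mathcal W_n}\alpha_j\tilde\alpha_j\le\frac1{1-\lambda}\sum_{j\in\mathcal W_n}\alpha_j^2=O(D_n).$$

Hence both $\mathbb E[\Delta_n^\top\zeta]$ and $\mathbb E\|\zeta\|^2$ equal $(1+o(1))D_n$. Cauchy–Schwarz proves (11).

*Step 2: averaging over time.* Let $n(t)$ be the piecewise linear function with $n(t_j)=j$. Then $\int_{t_j}^{t_{j+1}}dt/n'(t)=\alpha_j^2$. For $t\in(t_{n-1},t_n]$, apply (11) with $U+1$ in place of $U$. Since $\kappa$ is positive and uniformly continuous on compact intervals, there is $T_0>U$ such that

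$$\int_0^U\kappa(u)\frac{n(t)}{n'(t-u)}\,du\le K\qquad\text{for all }t\ge T_0.$$

Put $F(t)=\log n(t)\ge0$, and let $q$ be a positive continuous probability density on $[0,U]$. Jensen's inequality gives

$$\log K\ge\int_0^Uq(u)\Big[\log\frac{\kappa(u)}{q(u)}+F(t)-F(t-u)-\log F'(t-u)\Big]du.$$

Average this over $t\in[T_0,T]$, and write $a_T(u)=F(T-u)/(T-T_0)$. Because $F$ is increasing, the average of $F(t)-F(t-u)$ is at least $u\,a_T(u)-UF(T_0)/(T-T_0)$. By Jensen's inequality, the average of $\log F'(t-u)$ is at most $\log a_T(u)$. Therefore

$$\log K\ge\int_0^Uq(u)\Big[\log\frac{\kappa(u)}{q(u)}+u\,a_T(u)-\log a_T(u)\Big]du-O(1/T).\tag{13}$$

Let $a=\liminf_{T\to\infty}F(T)/T$, and let $T\to\infty$ along a sequence attaining it. Monotonicity of $F$ gives $a_T(u)\to a$ uniformly on $[0,U]$. We have $uz-\log z\ge1+\log u$ for all $z>0$, and this lower bound is integrable against $q$. If $a$ were $0$ or $\infty$, Fatou's lemma would make the right side of (13) tend to infinity. Hence $0<a<\infty$.

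Finally, choose $q(u)$ proportional to $\kappa(u)e^{au}$. In the limit, (13) becomes

$$K\ge\frac1a\int_0^Ue^{au}\kappa(u)\,du.$$

The number $a$ does not depend on $U$ or $K$. Letting $U\to\infty$ and using (10) gives $K\ge V(1/a)$. Since $K$ was any number above the limsup, the theorem follows. ∎
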